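# Hard Gates versus ReLU Networks: Lower Bounds and Non-Closedness

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network cannot branch. Yet a computation that branches can have a continuous piecewise linear output, and some ReLU network then represents that output exactly. We ask what this conversion costs. We give a continuous function that is computed in three layers by $O(n)$ ReLUs and hard gates. Every ReLU network for it with $L\le n$ hidden layers has $\Omega(nL\,2^{n/L})$ neurons, and every ReLU network for it of any depth has at least $n^2$. The bounds are unconditional and allow arbitrary real weights. They hold even if the network only has to reproduce the decision region, and they are tight up to a constant factor and two layers. The same function is a uniform limit of ReLU networks with three hidden layers and $O(n)$ neurons. This disproves the conjecture of Petersen, Raslan and Voigtlaender that the functions of a fixed ReLU architecture form a closed set in the uniform norm. The conjecture is known to hold for one hidden layer, and we show that it fails at every larger depth. The proofs locate exponentially many neuron switches on a line along which the target is identically zero.

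## 1 Introduction

Algorithms branch, and so do architectures with step activations or hard routing. A ReLU network has only affine maps and maxima. Hertrich and Sering (2025) asked how much this restriction matters when the function to be computed is continuous and piecewise linear (CPWL). They related network size to total work and depth to parallel time, and they identified lower bounds for this model as a major challenge.

In practice a hard gate is replaced by a steep ramp. When the target is continuous, steeper ramps can drive the uniform error to zero without adding a neuron. One might expect the limit to be a network of the same size. Petersen, Raslan and Voigtlaender (2021) proved that uniform limits behave this way for one hidden layer, and conjectured that they do at every depth.

We show that removing gates, or passing to such a limit, can be exponentially expensive. Our contributions are the following.

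1. We give a lower bound method that counts the *local shapes* of a decision region. It applies to ReLU networks and fails for gated networks, so it can separate the two.
2. We determine, up to a constant factor and two layers, the depth–size trade-off of a continuous function that has a gated network of depth three and linear size. The ReLU size is exponential at constant depth and quadratic at unrestricted depth.
3. We prove exponential and quadratic bounds for a function with small integer slopes that can be evaluated in linear work and logarithmic parallel time. Polynomial-size ReLU networks for it need depth $\Omega(n/\log n)$.
4. We disprove the closedness conjecture for every number $L\ge2$ of hidden layers. In particular, the population risk for a Lipschitz target need not have a minimizer.

At unrestricted depth our separation is quadratic. We do not obtain the superpolynomial bound at unrestricted depth that Hertrich and Sering also ask for.

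## 2 Setting and Notation

Write $R(t)=\max\{0,t\}$, and let $[\,\cdot\,]\in\{0,1\}$ denote the truth value of a statement.

A *ReLU network* $\mathcal N:\mathbb R^d\to\mathbb R$ has $L$ hidden layers containing $N_1,\dots,N_L$ neurons. Each neuron outputs $R(a)$, where its *pre-activation* $a$ is an affine function of the input and of the outputs of all earlier layers. The network output is an affine function of the input and of all neurons. The *depth* is $L$ and the *size* is $N=\sum_l N_l$. Weights are arbitrary reals.

A network is *plain* if it has no skip connections. Our lower bounds allow skip connections, and the approximating networks we construct are plain.

A *gated network* may also contain units that output $[a>0]\cdot b$, where $a$ and $b$ are affine functions as above. Taking $b=1$ gives a step neuron.

The *state* of a ReLU network at a point $p$ lists the signs, in $\{-,0,+\}$, of all pre-activations and of the output at $p$. It is essential here that zero is recorded separately.

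For an open set $\Omega$, we say that $\mathcal N$ *recognizes* a set $P$ on $\Omega$ if $\{\mathcal N>0\}\cap\Omega$ and $P\cap\Omega$ differ by a set of Lebesgue measure zero. A network that equals $f$ on $\Omega$ recognizes $\{f>0\}$ there.

Our examples use two building blocks. The first is

$$\Lambda(a,b)=R(|b|-|a|)=R(a+b)+R(a-b)-2R(a).$$

The second, for $z\in\mathbb R^n$ and $w\in\mathbb R$, is

$$v(z,w)=w-\sum_{i=1}^n\Lambda(z_i,w).$$

Since $\Lambda(z_i,w)\ge\max\{0,\,w-|z_i|\}$, we have

$$v\le\min\{w,|z_1|,\dots,|z_n|\},\qquad\text{and}\qquad v=w\ \text{ if all }|z_i|\ge|w|.\tag{1}$$

## 3 What a Simple Example Reveals

### 3.1 Why Counting Pieces Cannot Work

The usual proof that a shallow network must be large finds a line on which the target has many affine pieces. It then bounds the number of pieces that each layer can create. But a gate, like a ReLU, cuts each existing piece at most once. Gated networks therefore obey the same bound, and the argument cannot distinguish the two models.

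Approximation lower bounds cannot help with our targets either, since small networks approximate them arbitrarily well. We need a quantity that is sensitive to exactness.

### 3.2 Breakpoints Where Nothing Happens

Let $B(z)=\sum_{i=1}^n2^{i-1}[z_i>0]$ be the integer spelled by the signs of $z$. For a scalar $x$, consider

$$F(x,z,w)=R\bigl(v(z,w)-|x-B(z)|\bigr).$$

The function $B$ jumps when some $z_i$ crosses zero. By (1), $F$ tends to zero there, so $F$ is continuous. Its positive region consists of $2^n$ cones, whose tips are the points $0,1,\dots,2^n-1$ of the $x$-axis.

On the axis itself, $F$ is identically zero. Even so, a ReLU network computing $F$ must change state at every tip. The state at a point determines how the network responds to all small perturbations of that point. At a tip, some perturbations make the output positive. Between tips, none do. The axis therefore carries $2^n$ breakpoints that are invisible in the output.

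A gate escapes this argument. At a point where $a=0$, the response of $[a>0]\cdot b$ to a perturbation depends on the value of $b$, and it need not be small.

## 4 A Theory of Hidden Breakpoints

This section turns the example into a general bound and applies it. All proofs are in the Appendix.

### 4.1 From States to Local Shapes

Call two points $p,p'$ *alike* for a set $P\subseteq\mathbb R^d$ if

$$[p+\delta\in P]=[p'+\delta\in P]$$

for almost every $\delta$ in some neighborhood of $0\in\mathbb R^d$.

**Proposition 1.** *Points at which a ReLU network $\mathcal N$ has the same state are alike for $\{\mathcal N>0\}$.*

We count states inside a subspace $E$, while the perturbations $\delta$ are free to leave $E$.

**Theorem 1.** *Let $\Omega\subseteq\mathbb R^d$ be open and convex. Let $E$ be an affine subspace of dimension $m\ge1$, and let $Z$ be a finite union of hyperplanes of $E$. Suppose that no point of $Z\cap\Omega$ is alike, for $P$, to a point of $(E\setminus Z)\cap\Omega$. If $(E\setminus Z)\cap\Omega$ has $r$ connected components, then every ReLU network recognizing $P$ on $\Omega$ satisfies*

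$$r\ \le\ 2\prod_{l=1}^L\ \sum_{j=0}^m\binom{N_l}{j}\ \le\ 2^{N+1}.\tag{2}$$

### 4.2 The Price of Removing Gates

We now compare $m$ inputs with the same integer $B(z)$. Define

$$F_{n,m}(x,z,w)=\sum_{j=1}^mR\bigl(v(z,w)-|x_j-B(z)|\bigr)$$

on the box $\Omega_{n,m}=(-1,2^n)^m\times(-1,1)^n\times(-\tfrac14,\tfrac14)$.

**Theorem 2.** *Let $n,m\ge1$.*

*(a) The function $F_{n,m}$ is CPWL and has a gated network of depth $3$ and size $4n+3m$. It is a uniform limit of plain ReLU networks with hidden widths $(4n+2m+2,\ 2m+1,\ m)$.*

*(b) Every ReLU network recognizing $\{F_{n,m}>0\}$ on $\Omega_{n,m}$ has size $N\ge nm$. If its depth is $L\le n$, then*

$$N\ge\tfrac1{12}\,mL\,2^{n/L}.$$

*(c) For each $1\le L\le n$, some ReLU network of depth $L+2$ and size at most $13\,mL\,2^{n/L}$ equals $F_{n,m}$ on $\Omega_{n,m}$.*

For $m=n$, the gated network has $7n$ units. ReLU networks need size $2^{\Theta(n)}$ at each fixed depth $L\ge3$, and size $\Theta(n^2)$ when the depth is free.

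The exponentially large coefficients in $B$ are not the cause, since they can be supplied as inputs. For $x=(x_0,\dots,x_n)$, put

$$g(x,z)=x_0+\sum_{i=1}^n[z_i>0]\,x_i,\qquad G_n(x,z,w)=R\bigl(v(z,w)-|g(x,z)|\bigr).$$

**Theorem 3.** *The function $G_n$ is CPWL, has integer partial derivatives of magnitude at most $n$, and has at most $12n+4$ affine pieces on any line. It has a gated network of depth $3$ and size $4n+3$ with weights in $\{0,\pm1,\pm2\}$.*

*Every ReLU network that recognizes either $\{G_n>0\}$ or $\{g>0\}$ on $(-1,1)^{2n+2}$ satisfies*

$$N\ge\frac{n(n-1)}2\qquad\text{and}\qquad N\ge L\bigl(2^{(n-1)/L}-1\bigr).$$

An algorithm with branching evaluates $G_n$ using $O(n)$ additions, subtractions and comparisons, in $O(\log n)$ parallel steps. A ReLU network of polynomial size needs depth $\Omega(n/\log n)$. Hence no method of eliminating branches can keep the size polynomial and the depth polylogarithmic.

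The statement about $\{g>0\}$ gives the same conclusion for a very simple classifier: one layer of gates followed by a threshold.

## 5 Limits of Networks of Fixed Size

The approximants in Theorem 2 have three hidden layers. A superpolynomial gap already appears with two.

**Theorem 4.** *For integers $c,k\ge2$ there is a CPWL function $T_{c,k}$ on $\mathbb R^{c+2}$ that is a uniform limit of plain ReLU networks with hidden widths $(5ck,\,2^c)$. Every ReLU network that equals $T_{c,k}$ on $(-1,k^c)\times(-1,1)^{c+1}$ satisfies*

$$\prod_{l=1}^L(N_l+1)>k^c/2.$$

With $k=2^c$, the approximants have width $W=5c\,2^c$. Exact representation at any fixed depth then requires size $W^{\Omega(\log W)}$.

Let $\mathcal F(d,W,L)$ be the set of functions on $[-1,1]^d$ computed by plain networks with $L$ hidden layers of width $W$.

**Corollary 1.** *The set $\mathcal F(d,W,L)$ is not closed in the uniform norm in either of these cases:*

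*(a) $L\ge2$, $d\ge L+3$, and $W$ is sufficiently large in terms of $L$;*

*(b) $L\ge3$, $d\ge3$, and $4d-4\le W\le2^{(d-3)/L}-1$.*

*In both cases there is a Lipschitz target $f$ for which the risk $\int_{[-1,1]^d}(\mathcal N-f)^2$ has infimum zero over $\mathcal F(d,W,L)$ but no minimizer. The parameter norms tend to infinity along every minimizing sequence.*

In case (b), one target works for the whole range of widths. Thus even an exponential amount of overparameterization need not produce a minimizer.

## 6 Related Work

Every CPWL function is a ReLU network (Arora et al., 2018), and two hidden layers are now known to suffice (Brunck et al., 2026; Zimmermann, 2026). Theorem 2 shows that such shallow representations can be exponentially larger than shallow gated ones.

Hertrich and Sering (2025) removed branching from the minimum spanning tree and maximum flow problems at polynomial cost. Hertrich and Loho (2024) proved exponential lower bounds for monotone and input-convex networks, and bounded general network size from below by virtual extension complexity. Black et al. (2026) show by counting that this quantity is exponential for some matroid polytopes. In the other direction, a recent preprint (arXiv:2612.21167) derives virtual extended formulations from efficient optimization.

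For explicit functions, the depth separations of Telgarsky (2016) and Arora et al. (2018) count pieces, so they also constrain gated networks. Safran (2026) proves superlinear width bounds for computing the maximum exactly at fixed depth. We know of no earlier exponential separation between gated and ReLU networks, on a continuous function, that holds at every constant depth.

Our method uses several known ingredients. Ternary sign vectors appear in the piecewise linearization of Griewank (2013) and in the polyhedral complexes of Grigsby and Lindsey (2022) and Masden (2022). The product in (2) is a standard bound on the number of regions (see Serra et al., 2018). Dobkin and Lipton (1978) counted threshold functions to obtain a quadratic lower bound for knapsack. The new step is to force these regions inside a subspace that the decision region merely touches. This is why the bound applies to a function computable in linear time.

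Petersen et al. (2021) showed non-closedness in $L^p$, for finite $p$, using discontinuous limits. Other failures of closedness are known for finite domains (Lim et al., 2022) and for prescribed sparsity patterns (Le et al., 2023). Dereich et al. (2024) prove that minimizers exist for shallow residual ReLU networks with continuous targets. Corollary 1 concerns continuous targets, a full cube and fully connected layers.

## 7 Conclusions

A gated network can first decide which branch it is in and then do the work for that branch. At a point where many branches meet, the state of a ReLU network must account for all of them at once. This makes gate removal exponentially expensive at bounded depth and at least quadratically expensive in general. It also shows that deep ReLU classes are far from closed.

Two quantitative questions remain. One is how far the gap between gated and ReLU networks can exceed quadratic at unrestricted depth. The other is whether limits of networks with two hidden layers can require exponential size at bounded depth, or only quasi-polynomial size as in Theorem 4.

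## References

- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.
- A. E. Black, C. Hertrich, S. Kober, G. Loho. Two linear programs are better than one. arXiv:2610.15909, 2026.
- F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- S. Dereich, A. Jentzen, S. Kassing. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. SIAM J. Numer. Anal., 2024.
- D. Dobkin, R. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. J. Comput. Syst. Sci., 1978.
- A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. Optim. Methods Softw., 2013.
- J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. SIAM J. Appl. Algebra Geom., 2022.
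- C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. Math. Program. 210, 2025.
- Q.-T. Le, E. Riccietti, R. Gribonval. Does a sparse ReLU network training problem always admit an optimum? NeurIPS, 2023.
- L.-H. Lim, M. Michałek, Y. Qi. Best $k$-layer neural network approximations. Constr. Approx., 2022.
- M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696, 2022.
- P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. Found. Comput. Math. 21, 2021.
- I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
- T. Serra, C. Tjandraatmadja, S. Ramalingam. Bounding and counting linear regions of deep neural networks. ICML, 2018.
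- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- *Virtual extended formulations from efficient optimization.* arXiv:2612.21167, 2026.
- J. P. Zimmermann. Two hidden layer suffice: the caterpillar net. arXiv:2610.26795, 2026.

## Appendix

### A.1 States and Local Shapes

**Proof of Proposition 1.** Let $p$ and $p'$ have the same state. Treat the output as one more pre-activation. By continuity, there is a neighborhood $U$ of $0$ such that every pre-activation that is nonzero at $p$ and $p'$ keeps its sign on $p+U$ and on $p'+U$.

Fix $\delta\in U$. We claim that every pre-activation $a$ satisfies

$$a(p+\delta)-a(p)=a(p'+\delta)-a(p').$$

The input has increment $\delta$ at both points. Suppose that a neuron's pre-activation has the same increment $\Delta$ at both points. Its output then has increment $\Delta$, $0$ or $R(\Delta)$ at both points, according as its common sign is $+$, $-$ or $0$. Affine combinations preserve equality of increments, so the claim follows by induction over the layers.

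If the common output sign is zero, the claim gives $\mathcal N(p+\delta)=\mathcal N(p'+\delta)$. Otherwise both values have that common sign, by the choice of $U$. ∎

A *cell* in an affine subspace $E$ is a nonempty set consisting of all points of $E$ with a given state.

**Lemma 1.** *Every cell is convex, and is either open in $E$ or contained in a hyperplane of $E$. If $\dim E=m$, the number of open cells is at most $2\prod_l\sum_{j=0}^m\binom{N_l}j$.*

*Proof.* Refine $E$ one layer at a time. On a set where the signs of the first $l-1$ layers are fixed, the pre-activations of layer $l$ agree with affine functions on $E$. Fixing their signs adds affine equations and strict affine inequalities. Each resulting set is therefore convex. It is open if all its equations hold identically on $E$, and otherwise it lies in a hyperplane.

An open set at stage $l$ lies in an open set at stage $l-1$. At most $N_l$ hyperplanes cut the latter, producing at most $\sum_{j\le m}\binom{N_l}j$ open parts. The output sign contributes a final factor of at most $2$. ∎

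**Proof of Theorem 1.** Since $\Omega$ is open and $\mathcal N$ recognizes $P$ there, Proposition 1 shows that points of $\Omega$ in the same cell are alike for $P$.

Let $K$ be a component of $(E\setminus Z)\cap\Omega$. It is open in $E$, so it meets an open cell $C$. The set $C\cap\Omega$ contains a point outside $Z$. By hypothesis, it therefore contains no point of $Z$. Being convex, it lies inside $K$.

Distinct components thus give distinct open cells, and Lemma 1 gives the first inequality. The second follows from $\sum_{j\le m}\binom{N_l}j\le2^{N_l}$. ∎

We will usually check the hypothesis of Theorem 1 as follows.

**Lemma 2.** *Suppose that a continuous function $f$ vanishes on a neighborhood of $p'$ and is positive at points arbitrarily close to $p$. Then $p$ and $p'$ are not alike for $\{f>0\}$.*

*Proof.* Every neighborhood of $p$ contains a nonempty open set on which $f>0$. Small neighborhoods of $p'$ contain no point at which $f>0$. ∎

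### A.2 Proof of Theorem 2

Write $I=\{0,\dots,2^n-1\}$.

**Part (a).** The first layer of the gated network contains the $3n$ ReLUs needed for $v$ and the $n$ steps $[z_i>0]$. The second contains the $2m$ units $R(\pm(x_j-B))$. The third contains the $m$ summands of $F_{n,m}$.

For $M>0$, replace each step $[t>0]$ by the ramp

$$s_M(t)=M\,R(t)-R(Mt-1).$$

Call the resulting functions $B^M$ and $F^M$. The ramp equals the step unless $0<t<1/M$. Hence $F^M=F_{n,m}$ unless some $|z_i|<1/M$. In that case, (1) puts every summand of both functions in $[0,1/M]$. Therefore

$$|F^M-F_{n,m}|\le m/M$$

everywhere. In particular, the piecewise affine function $F_{n,m}$ is continuous.

A plain network for $F^M$ has the following layers:

- First, $R(z_i\pm w)$, $R(z_i)$, $R(Mz_i-1)$, $R(\pm w)$ and $R(\pm x_j)$.
- Second, $R(v)$ and $R(\pm(x_j-B^M))$.
- Third, $R\bigl(R(v)-|x_j-B^M|\bigr)$.

The third layer is correct because $R(R(v)-t)=R(v-t)$ for $t\ge0$. The widths are as stated.

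**Part (b).** Let $E=\{z=0,\ w=0\}$, and let $Z\subset E$ be the set where some $x_j$ lies in $I$. Then $(E\setminus Z)\cap\Omega_{n,m}$ has $(2^n+1)^m$ components.

Near a point of $E\setminus Z$, every $|x_j-B(z)|$ is bounded away from zero, because $B(z)\in I$. Since $v\le w$, the function $F_{n,m}$ vanishes near that point.

Now take a point of $Z$, say with $x_j=a\in I$. Keep $x$ fixed, set $w=\omega>0$, and choose $z\in\{\pm\omega\}^n$ with $B(z)=a$. By (1), $F_{n,m}\ge\omega$ there, and $\omega$ can be arbitrarily small.

Lemma 2 and Theorem 1 now give

$$2^{nm}<2\prod_l\sum_{j\le m}\binom{N_l}j\le2^{N+1}.\tag{3}$$

Thus $N\ge nm$.

For the bound at depth $L$, use

$$\sum_{j\le m}\binom{N_l}j\le\binom{N_l+m}m\le\bigl(e(1+N_l/m)\bigr)^m.$$

Substitute this in (3), apply the AM–GM inequality, and take $mL$-th roots. The result is

$$2^{n/L}\le2e\Bigl(1+\frac N{mL}\Bigr).$$

If $L\le n$, then $N\ge nm\ge mL$. The right side is then at most $4eN/(mL)\le12N/(mL)$, as required.

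**Part (c).** Compute $v$ once, using $3n$ neurons. We build each summand separately. The first $L$ layers extract the bits of the integer nearest to $x_j$, and the last two compare them with the signs of $z$.

*Extracting bits.* The function

$$\rho(t)=R(2t+\tfrac32)-R(2t+\tfrac12)$$

equals $0$ for $t\le-\frac34$, equals $1$ for $t\ge-\frac14$, and is affine in between.

Split the bit positions $1,\dots,n$ into $L$ consecutive nonempty blocks of length at most $\lceil n/L\rceil$. Process one block per layer, starting with the most significant. For the block $s+1,\dots,s+b$, set

$$y=x_j-\sum_{i>s+b}2^{i-1}\beta_i,$$

and, for $1\le i\le b$,

$$\beta_{s+i}=\sum_{t=1}^{2^b-1}\bigl(\operatorname{bit}_i(t)-\operatorname{bit}_i(t-1)\bigr)\,\rho(y-t2^s).$$

Here $\operatorname{bit}_i$ denotes the binary digit of weight $2^{i-1}$. The layer uses fewer than $2\cdot2^b$ neurons. The values $\beta_i$ have two properties.

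- They always lie in $[0,1]$. The ramps in a layer have disjoint transition intervals, so each sum telescopes to a convex combination of two bits.
- If $|x_j-a|\le\frac14$ for some $a\in I$, they are the bits of $a$. Indeed, by induction $y$ is within $\frac14$ of $a'=a\bmod2^{s+b}$, so $\rho(y-t2^s)=[a'\ge t2^s]$.

*Comparing with $z$.* Layer $L+1$ computes

$$Q=\Bigl|x_j-\sum_i2^{i-1}\beta_i\Bigr|+\sum_i2^{i-1}\min\{\beta_i,1-\beta_i\}$$

and

$$D=\sum_i\bigl(R(\beta_i-1-z_i)+R(z_i-\beta_i)\bigr).$$

Since $\min\{\beta,1-\beta\}=\beta-R(2\beta-1)$, this takes $3n+2$ neurons. Layer $L+2$ computes $R(v-Q-D)$. We check that this equals $R(v-|x_j-B(z)|)$ on $\Omega_{n,m}$, where $v\le\frac14$.

Suppose first that $\operatorname{dist}(x_j,I)>\frac14$. Rounding each $\beta_i$ to a nearest bit shows that $Q\ge\operatorname{dist}(x_j,I)$. Since $D\ge0$, both expressions vanish.

Otherwise $|x_j-a|\le\frac14$ for some $a\in I$, and $Q=|x_j-a|$. Because $|z_i|\le1$, the $i$-th term of $D$ is $0$ if $\beta_i=[z_i>0]$, and is $|z_i|$ otherwise. There are two cases.

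- If $B(z)=a$, then $D=0$ and the expressions agree.
- If $B(z)\ne a$, then $D\ge|z_i|\ge v$ for some $i$, by (1). Also $|x_j-B(z)|\ge\frac34$. Both expressions vanish.

*Size.* Using $n\le L2^{n/L}$, the total number of neurons is at most

$$3n+m\bigl(2L\,2^{\lceil n/L\rceil}+3n+3\bigr)\le m\bigl(4L\,2^{n/L}+9n\bigr)\le13\,mL\,2^{n/L}.\qquad∎$$

### A.3 Proof of Theorem 3

**Properties of $G_n$.** The gated network has $3n$ ReLUs and $n$ gates in its first layer, the units $R(\pm g)$ in its second, and one unit in its third.

The function is continuous wherever all $z_i\ne0$. By (1), $0\le G_n\le\min_i|z_i|$, so it is continuous everywhere.

Where $G_n>0$ we have $w>0$. There the partial derivatives in $x_i$ and $z_i$ lie in $\{0,\pm1\}$. The partial derivative in $w$ is $1-\#\{i:|z_i|<w\}$.

The zeros of the $3n$ forms $z_i$ and $z_i\pm w$ split any line into at most $3n+1$ intervals. On each interval, $v$ and $g$ are affine, so $R(v-|g|)$ has at most four pieces.

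**The hidden hyperplanes.** Let $E=\{z=0,\ w=0\}$. For $S\subseteq\{1,\dots,n\}$, put

$$h_S(x)=x_0+\sum_{i\in S}x_i,$$

and let $Z\subset E$ be the union of the hyperplanes $\{h_S=0\}$. Take $p=(x,0,0)$ with $h_S(x)=0$, and take $p'=(x',0,0)\notin Z$. We show that these points are not alike for either target.

For $\{G_n>0\}$, note that $|g|$ is bounded away from zero near $p'$, so $G_n$ vanishes there. Next let $z\in\{\pm\omega\}^n$ be positive exactly on $S$. Then $G_n(x,z,\omega)=\omega$ for every $\omega>0$. Lemma 2 applies.

For $\{g>0\}$, consider perturbations $\delta=(\xi,\zeta,\omega)$ such that $\zeta_i>0$ for $i\in S$, $\zeta_i<0$ for $i\notin S$, and $h_S(\xi)h_S(x')<0$. These form a nonempty open cone. For small $\delta$ in this cone, the values

$$g(p+\delta)=h_S(\xi)\qquad\text{and}\qquad g(p'+\delta)=h_S(x')+h_S(\xi)$$

have opposite signs.

**Unrestricted depth.** Let $r_n$ be the number of components of $E\setminus Z$. Each is a cone, so each meets the cube. We have $r_0=2$, and we recall the classical argument for

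$$r_n\ge(2^{n-1}+1)\,r_{n-1}.$$

In each component for $n-1$, choose a point at which the $2^{n-1}$ values $h_S$ are distinct. As $x_n$ runs over $\mathbb R$, the values $h_S+x_n$ take $2^{n-1}+1$ different patterns of nonzero signs. This proves the recurrence.

It follows that $r_n\ge2^{1+n(n-1)/2}$, and (2) gives $N\ge n(n-1)/2$.

**Depth $L$.** Apply Theorem 1 to the line in $E$ given by

$$x(t)=2^{-n}(-t,\,1,\,2,\,\dots,\,2^{n-1}).$$

It meets $Z$ exactly at $t=0,\dots,2^n-1$, and all these points lie in the open cube. Hence

$$2^n<2\prod_l(N_l+1)\le2(1+N/L)^L,$$

which rearranges to the stated bound. ∎

### A.4 Proof of Theorem 4

**Construction.** The inputs are $x,z_1,\dots,z_c,w$. Define

$$u_j=\sum_{t=0}^{k-1}\Lambda\bigl(2z_j-(2t+1)w,\ w\bigr),\qquad y=x-\sum_{j=1}^ck^{j-1}\sum_{t=1}^{k-1}[z_j-tw>0].$$

The $t$-th term of $u_j$ is a tent supported where $z_j$ lies between $tw$ and $(t+1)w$. Thus $u_j$ is $2$-Lipschitz in $z_j$ and vanishes when $z_j$ is an integer multiple of $w$. This gives

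$$0\le u_j\le2|z_j-tw|\qquad\text{for every integer }t.\tag{4}$$

Let $T_{c,k}=\Phi(y,u)$, where $\Phi$ is the iterated difference

$$\Phi(y,u)=\sum_{J\subseteq\{1,\dots,c\}}(-1)^{c-|J|}\,R\Bigl(y+\sum_{j\in J}u_j\Bigr).$$

For every real $y$ and every $u\ge0$,

$$|\Phi(y,u)|\le2^{c-1}\min_ju_j,\qquad\text{and}\qquad\Phi(y,u)=0\ \text{ if }|y|\ge\sum_ju_j.\tag{5}$$

For the first claim, pair each $J\not\ni j$ with $J\cup\{j\}$ and use that $R$ is $1$-Lipschitz. For the second, all arguments of $R$ lie on one side of zero, and a difference of order $c\ge2$ annihilates affine functions.

**Approximation.** Replace the steps in $y$ by the ramps $s_M$. This changes nothing unless $|z_j-tw|<1/M$ for some $j$ and $t$. In that case, (4) and (5) bound both functions by $2^c/M$ in absolute value. The uniform error is therefore at most $2^{c+1}/M$, and $T_{c,k}$ is continuous.

The first layer of the approximant uses $3ck$ neurons for the $u_j$, another $2c(k-1)$ for the ramps, and two for $x$. This is at most $5ck$ in total. The second layer has one neuron for each $J$.

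**Lower bound.** Let $E$ be the $x$-axis, and let $Z=\{0,\dots,k^c-1\}\subset E$. The quantity subtracted from $x$ in the definition of $y$ is always one of these integers. Near a point of $E\setminus Z$, therefore, $|y|$ is bounded away from zero while $u$ is small. By (5), $T_{c,k}$ vanishes there.

Now let $a=\sum_jk^{j-1}a_j\in Z$, with digits $0\le a_j<k$. For $\omega>0$, take

$$w=\omega,\qquad z_j=(a_j+\tfrac12)\omega,\qquad x=a-(c-1)\omega.$$

Then every $u_j$ equals $\omega$, and $y=-(c-1)\omega$. Only $J=\{1,\dots,c\}$ contributes to $\Phi$, so $T_{c,k}=\omega>0$. These points tend to $(a,0,0)$ as $\omega\to0$.

Lemma 2 and Theorem 1, with $m=1$, give $k^c+1\le2\prod_l(N_l+1)$. ∎

### A.5 Proof of Corollary 1

An affine change of coordinates maps each of our boxes to a cube, and can be absorbed in the first layer. Extra input coordinates can be ignored by the approximants and set to zero in the lower bounds. A plain network can be widened with unused neurons, and deepened using $t=R(t)-R(-t)$.

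For (a), take $c=L+1$, $k=\lfloor W/(5c)\rfloor$ and $f=T_{c,k}$. For large $W$ we have

$$k\ge2,\qquad2^c\le W,\qquad k^c\ge2(W+1)^L.$$

By Theorem 4, $f$ lies in the closure of $\mathcal F(d,W,L)$ but not in the set itself.

For (b), take $n=d-2$ and $f=F_{n,1}$. Its approximants have widths $(4d-4,3,1)$, so $f$ lies in the closure. By (3) with $m=1$, an exact network of width $W$ would satisfy $(W+1)^L>2^{d-3}$. This contradicts the assumed bound on $W$.

In both cases $f$ is CPWL, hence Lipschitz, and uniform approximation makes the infimum of the risk zero. A network with zero risk would equal $f$ everywhere by continuity, so no minimizer exists. Finally, the risk is continuous in the parameters. If a minimizing sequence had a bounded subsequence, a limit point of that subsequence would be a minimizer. ∎
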